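\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}
\title[A short proof of a moderate deviation principle]
{A Short Proof of the Moderate Deviation Principle for a Stochastic Approximation Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{n+1}=X_n+\frac{b}{n+1}[g(X_n)+U_{n+1}]$ be a real stochastic
approximation process driven by bounded martingale differences. We give a
short proof of the moderate deviation principle of Shi, Yin and Miao for this
process. An explicit change of variable makes the drift linear, and one
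application of Azuma's inequality then gives a sub-Gaussian bound at the scale
$n^{-1/2}$. By convexity, this bound disposes of the nonlinear remainder. The
proof covers the whole moderate deviation range $b_n\to\infty$,
$b_n=o(\sqrt n)$.
\end{abstract}

\keywords{Stochastic approximation; moderate deviations; linearizing change of
variable; Azuma's inequality.}
\subjclass[2020]{62L20, 60F10}
\maketitle

\section{Introduction}

The method of Robbins and Monro \cite{RM} locates a zero $x^*$ of a function
$g:\rr\to\rr$ from noisy observations of its values. With harmonic step sizes
it takes the form
\begin{equation}\label{sa}
X_{n+1}=X_n+\frac{b}{n+1}\big[g(X_n)+U_{n+1}\big],\qquad X_0=x_0\in\rr.
\end{equation}
Here $b>0$, and the errors $(U_n)_{n\ge1}$ are bounded martingale differences
with respect to a filtration $(\FF_n)_{n\ge0}$.

Asymptotic normality for such procedures goes back to Chung \cite{Ch} and Sacks
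\cite{Sa}, and Renlund \cite{Re} gave versions suited to urn models. Bounds on
$\pp(|X_n-x^*|>\varepsilon)$ for fixed $\varepsilon$ were found by Koml\'os and
R\'ev\'esz \cite{KR} and by Shi, Yu and Miao \cite{SYuM}. Moderate deviations
concern the intermediate scales $b_n/\sqrt n$, where $b_n\to\infty$ and
$b_n=o(\sqrt n)$. Miao and Dong \cite{MD} treated them for bounded i.i.d.\
errors. Shi, Yin and Miao \cite[Theorem 2.3]{SYM} extended the result to
martingale differences, for $b_n=O(n^{1/(2(1+\gamma))})$ with $\gamma>0$. Our
aim is a simple proof of their theorem.

As in \cite{SYM}, we split $X_{n+1}-x^*$ into a weighted sum of the errors and
a remainder that is quadratic in the past iterates. The difficulty lies in the
remainder. The drift is assumed to be strong only at $x^*$. Elsewhere it may be
weak and need not be monotone, so a global contraction estimate does not reach
the scale $n^{-1/2}$. In \cite{SYM} this is approached by decomposing paths at
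their last crossing of a level, and then taking a weighted union bound over
time.

We instead follow $\phi(X_n)$, where $\phi$ solves
\begin{equation}\label{eigen}
g(x)\phi'(x)=g'(x^*)\phi(x),\qquad \phi'(x^*)=1.
\end{equation}
In this coordinate the drift is linear everywhere, with the slope that $g$ has
at $x^*$. Hence, up to an error $O(1/n)$, the variable $\phi(X_{n+1})$ is a sum
of $n+1$ martingale differences of size $O(1/n)$. Azuma's inequality shows that
$\sqrt n(X_n-x^*)$ is uniformly sub-Gaussian, and convexity then bounds the
remainder. The Laplace transform of the weighted sum is computed by successive
conditioning, which replaces the term-by-term comparison with Gaussian
variables in \cite{SYM}.

The function $\phi$ is classical in dynamics. It is the continuous-time form of
the linearizing coordinate of Koenigs \cite{Ko}, also known as a principal
Koopman eigenfunction (see \cite{BBKK}). Changing coordinates to simplify a
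drift is also a familiar device for diffusions \cite{Zv}. What we contribute is
its use in this problem. Besides the splitting above, we share with \cite{SYM}
the power bound on the weights, the boundedness of the iterates, and the use of
Azuma's inequality and the G\"artner--Ellis theorem. These last two are the
only results that we quote without proof.

Section 2 contains the statements and Section 3 the proofs. The letters $c$ and
$C$ stand for positive nonrandom constants, which may change from line to line
and depend only on $b$, $g$, $x_0$ and the constants in the assumptions. The
same applies to the constants implied by $O(\cdot)$ in Section 3.

\section{Main results}

The assumptions are those of \cite{SYM}, with positive constants
$K_u$, $\sigma$, $K_a$, $K_1$, $K_2$.
\begin{enumerate}[$(1)$]
\item The errors are adapted and, almost surely,
\begin{equation}\label{A1}
\ee[U_{n+1}\mid\FF_n]=0,\qquad |U_{n+1}|\le K_u\qquad(n\ge0).
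\end{equation}
\item Their conditional variance is constant: almost surely,
\begin{equation}\label{A2}
\ee[U_{n+1}^2\mid\FF_n]=\sigma^2\qquad(n\ge0).
\end{equation}
\item The function $g$ is twice differentiable, and
\begin{equation}\label{A3}
|g''(x)|\le K_a\qquad(x\in\rr).
\end{equation}
\item There is a point $x^*$ with $g(x^*)=0$, $g'(x^*)<0$ and
\begin{equation}\label{A4}
K_1|x-x^*|\le|g(x)|\le K_2|x-x^*|\qquad(x\in\rr).
\end{equation}
\end{enumerate}
Put $a:=-bg'(x^*)$. With empty products equal to $1$, define
$$
\beta_k^n:=\prod_{j=k}^n\Big(1-\frac a{j+1}\Big),\qquad
w_{k,n}:=\frac{b\,\beta_{k+1}^n}{k+1},\qquad
h_n:=\Big(\sum_{k=0}^n w_{k,n}^2\Big)^{-1/2}.
$$
Since $w_{n,n}>0$, the number $h_n$ is finite.

The first theorem is the estimate supplied by the change of variable.

\begin{thm}\label{thm-exp}{\bf(Sub-Gaussian inequality)}
Suppose that \eqref{A1}, \eqref{A3} and \eqref{A4} hold and that $a>1$. Then
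there are $c,C>0$ such that the process \eqref{sa} satisfies
$$
\ee\exp\big(c(n+1)(X_n-x^*)^2\big)\le C\qquad\text{for all } n\ge0.
$$
\end{thm}

\begin{rem}
In particular, $\pp(|X_n-x^*|\ge\varepsilon)\le Ce^{-cn\varepsilon^2}$ with
constants independent of $\varepsilon$. The inequality of
\cite[Theorem 2.1]{SYM} is stated without \eqref{A3} or $a>1$, but its exponent
contains a further factor that is exponentially small in $1/\varepsilon$.
Frikha and Menozzi \cite{FM} obtained Gaussian concentration at the scale
$n^{-1/2}$ in any dimension, for i.i.d.\ innovations and under a global
condition which here would read $\sup_x bg'(x)<-1/2$.
\end{rem}

The second theorem handles the linear part. It is \cite[Theorem 2.2]{SYM}, and
we prove it again below.

\begin{thm}\label{thm-lin}{\bf(Moderate deviations of the weighted sums)}
Suppose that \eqref{A1} and \eqref{A2} hold and that $a>1$, and set
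$L_n:=\sum_{k=0}^n w_{k,n}U_{k+1}$. If $0<b_n\to\infty$ and $b_n=o(\sqrt n)$,
then for every $r>0$,
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(h_n|L_n|>rb_n\big)
=-\frac{r^2}{2\sigma^2}.
$$
\end{thm}

Together they give the main theorem.

\begin{thm}\label{thm-main}{\bf(Moderate deviations of the process)}
Suppose that \eqref{A1}--\eqref{A4} hold and that $bg'(x^*)<-1$. If
$0<b_n\to\infty$ and $b_n=o(\sqrt n)$, then for every $r>0$ the process
\eqref{sa} satisfies
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(h_n|X_{n+1}-x^*|>rb_n\big)
=-\frac{r^2}{2\sigma^2}.
$$
\end{thm}

\begin{rem}
The normalization $h_n$ is the one used in \cite{SYM}, and
$b_n=O(n^{1/(2(1+\gamma))})$ with $\gamma>0$ implies $b_n=o(\sqrt n)$. Thus
Theorem \ref{thm-main} contains \cite[Theorem 2.3]{SYM}. The union bound in
that paper puts a factor $n$ in front of the exponential, which matters when
$b_n$ grows very slowly. The corresponding estimate \eqref{rem-tail} below has
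no such factor.
\end{rem}

\section{Proofs of main results}

After a translation we may assume that $x^*=0$. The weights enter through the
following identity, which is immediate by induction: if
$y_{k+1}=\big(1-\frac a{k+1}\big)y_k+\frac b{k+1}v_k$ for all $k\ge0$, then
\begin{equation}\label{solve}
y_{n+1}=\beta_0^ny_0+\sum_{k=0}^n w_{k,n}v_k .
\end{equation}

\begin{lem}\label{lem-w}
If $a>1$, then for all $n\ge1$,
$$
|\beta_0^n|\le\frac Cn,\qquad
\max_{0\le k\le n}|w_{k,n}|\le\frac Cn,\qquad
\sum_{k=0}^n\frac{|w_{k,n}|}{k+1}\le\frac Cn,\qquad
h_n\le C\sqrt n.
$$
\end{lem}

\begin{proof}
We have $|1-\frac a{j+1}|\le e^{-a/(j+1)}$ for all but finitely many $j$, and
$\sum_{j=k}^n\frac1{j+1}\ge\log\frac{n+2}{k+1}$. Hence
$|\beta_k^n|\le C(k+1)^an^{-a}$ and $|w_{k,n}|\le C(k+1)^{a-1}n^{-a}$. As
$a>1$, the first three bounds follow. Next,
$w_{k,n}=\frac ba(\beta_{k+1}^n-\beta_k^n)$, so the Cauchy--Schwarz inequality
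and telescoping give
$$
\frac{\sqrt{n+1}}{h_n}\ge\sum_{k=0}^n w_{k,n}
=\frac ba(1-\beta_0^n)\longrightarrow\frac ba>0 .
$$
This proves the last bound.
\end{proof}

The two quoted results are used in the following forms.

\begin{lem}\label{lem-std}
\leavevmode
\begin{enumerate}[$(i)$]
\item {\rm(Azuma \cite{Az})} Let $M=\sum_{k=0}^nD_k$ be a sum of martingale
differences with $|D_k|\le d_k$, for constants satisfying $\sum_kd_k^2\le v$,
where $v>0$. Then $\pp(|M|\ge t)\le2e^{-t^2/(2v)}$ for $t\ge0$. Consequently
$\ee e^{M^2/(4v)}\le1+\int_1^\infty2u^{-2}\,du=3$.
\item {\rm(G\"artner--Ellis \cite[Theorem 2.3.6]{DZ})} Let $b_n\to\infty$, and
let $Z_n$ be real random variables with
$b_n^{-2}\log\ee e^{\lambda b_nZ_n}\to\lambda^2\sigma^2/2$ for every
$\lambda\in\rr$. Then $b_n^{-2}\log\pp(|Z_n|>rb_n)\to-r^2/(2\sigma^2)$ for
every $r>0$.
\end{enumerate}
\end{lem}

For the next two lemmas assume \eqref{A1}, \eqref{A3} and \eqref{A4}, and write
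$$
bg(x)=-xq(x),\qquad q(x):=-b\int_0^1g'(tx)\,dt .
$$
The function $q$ is Lipschitz by \eqref{A3}, and $bK_1\le|q|\le bK_2$ by
\eqref{A4}. Since $q$ is continuous and $q(0)=a>0$, we have
\begin{equation}\label{q}
bK_1\le q(x)\le bK_2\qquad(x\in\rr).
\end{equation}

\begin{lem}\label{lem-bdd}
There is a constant $F$ such that $|X_k|\le F$ almost surely for all $k\ge0$.
\end{lem}

\begin{proof}
We have $X_{k+1}=\big(1-\frac{q(X_k)}{k+1}\big)X_k+\frac b{k+1}U_{k+1}$. When
$k+1\ge bK_2$, it follows from \eqref{q} that
$$
|X_{k+1}|\le\Big(1-\frac{bK_1}{k+1}\Big)|X_k|+\frac{bK_1}{k+1}\cdot\frac{K_u}{K_1}
\le\max\Big\{|X_k|,\frac{K_u}{K_1}\Big\}.
$$
In each of the finitely many earlier steps,
$|X_{k+1}|\le(1+bK_2)|X_k|+bK_u$.
\end{proof}

We now solve \eqref{eigen}.

\begin{lem}\label{lem-phi}
There is a differentiable function $\phi:\rr\to\rr$ with $bg\phi'=-a\phi$ such
that, on $[-F,F]$, the derivative $\phi'$ is Lipschitz and
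$|x|\le C|\phi(x)|$.
\end{lem}

\begin{proof}
Define
$$
\phi(x):=xe^{H(x)},\qquad H(x):=\int_0^x\frac{a-q(t)}{t\,q(t)}\,dt .
$$
The integrand is continuous for $t\ne0$. It is bounded, because
$|a-q(t)|\le C|t|$ and $q\ge bK_1$. So $H$ is Lipschitz, and
$|x|\le C|\phi(x)|$ on $[-F,F]$. Differentiation gives
$$
\phi'(x)=\frac{a\,e^{H(x)}}{q(x)}
$$
for $x\ne0$. This also holds at $0$, since $\phi(x)/x\to1=a/q(0)$. By
\eqref{q}, the right side is Lipschitz on $[-F,F]$. Multiplying it by
$bg(x)=-xq(x)$ gives $-a\phi(x)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-exp}}]
By Lemma \ref{lem-bdd} the iterates stay in $[-F,F]$, so \eqref{sa} gives
$|X_{k+1}-X_k|\le C/(k+1)$. Taylor's formula and Lemma \ref{lem-phi} yield
\begin{align*}
\phi(X_{k+1})
&=\phi(X_k)+\frac b{k+1}\phi'(X_k)\big[g(X_k)+U_{k+1}\big]
 +O\Big(\frac1{(k+1)^2}\Big)\\
&=\Big(1-\frac a{k+1}\Big)\phi(X_k)
 +\frac b{k+1}\Big[\phi'(X_k)U_{k+1}+O\Big(\frac1{k+1}\Big)\Big].
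\end{align*}
By \eqref{solve} and Lemma \ref{lem-w}, for $n\ge1$,
$$
\phi(X_{n+1})=M_n+O(1/n),\qquad
M_n:=\sum_{k=0}^n w_{k,n}\phi'(X_k)U_{k+1}.
$$
For fixed $n$, the $n+1$ terms of $M_n$ are martingale differences bounded by
$C/n$. Lemma \ref{lem-std}$(i)$ with $v=C/n$ therefore gives
$\ee e^{cnM_n^2}\le3$. Since
$$
(n+2)X_{n+1}^2\le Cn\,\phi(X_{n+1})^2\le C(1+nM_n^2),
$$
the assertion for $X_{n+1}$ follows on decreasing $c$. For $X_0$ and $X_1$ it
follows from Lemma \ref{lem-bdd}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-lin}}]
For $|s|\le1$, conditions \eqref{A1} and \eqref{A2} give
$1\le\ee[e^{sU_{k+1}}\mid\FF_k]=1+\sigma^2s^2/2+O(|s|^3)$. Taking logarithms,
we find that
\begin{equation}\label{step}
e^{\sigma^2s^2/2-C|s|^3}\le\ee[e^{sU_{k+1}}\mid\FF_k]
\le e^{\sigma^2s^2/2+C|s|^3}.
\end{equation}
Fix $\lambda\in\rr$ and put $s_k:=\lambda b_nh_nw_{k,n}$ for $0\le k\le n$. Then
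$\sum_ks_k^2=\lambda^2b_n^2$, and
$\max_k|s_k|\le C|\lambda|b_n/\sqrt n\to0$ by Lemma \ref{lem-w}. The bounds in
\eqref{step} are nonrandom, so for large $n$ we may apply them while
conditioning on $\FF_n,\FF_{n-1},\dots,\FF_0$ in turn. This gives
$$
\Big|\log\ee e^{\lambda b_nh_nL_n}-\frac{\lambda^2\sigma^2b_n^2}2\Big|
\le C\sum_{k=0}^n|s_k|^3\le C\lambda^2b_n^2\max_k|s_k|=o(b_n^2).
$$
Now apply Lemma \ref{lem-std}$(ii)$ with $Z_n=h_nL_n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-main}}]
Apply \eqref{solve} with $y_k=X_k$ and $v_k=U_{k+1}+g(X_k)-g'(0)X_k$. Since
$|g(x)-g'(0)x|\le K_ax^2/2$, we obtain
$$
X_{n+1}=L_n+R_n,\qquad
|R_n|\le|\beta_0^nx_0|+\frac{K_a}2\sum_{k=0}^n|w_{k,n}|X_k^2 .
$$
Let $(p_0,\dots,p_n)$ be the probability vector proportional to
$|w_{k,n}|/(k+1)$. By Lemma \ref{lem-w},
$$
n|R_n|\le C(1+V_n),\qquad V_n:=\sum_{k=0}^np_k\,(k+1)X_k^2 .
$$
Convexity of the exponential and Theorem \ref{thm-exp} give
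$$
\ee e^{cV_n}\le\sum_{k=0}^np_k\,\ee e^{c(k+1)X_k^2}\le C .
$$
Hence $\ee e^{cn|R_n|}\le C$ with a smaller $c$. As $h_n\le C\sqrt n$, Markov's
inequality shows that for every $\varepsilon\in(0,r)$,
\begin{equation}\label{rem-tail}
\delta_n:=\pp\big(h_n|R_n|>\varepsilon b_n\big)
\le Ce^{-c\varepsilon b_n\sqrt n}.
\end{equation}
By the triangle inequality,
\begin{align*}
\pp\big(h_n|L_n|>(r+\varepsilon)b_n\big)-\delta_n
&\le\pp\big(h_n|X_{n+1}|>rb_n\big)\\
&\le\pp\big(h_n|L_n|>(r-\varepsilon)b_n\big)+\delta_n .
\end{align*}
Because $b_n\sqrt n/b_n^2\to\infty$, Theorem \ref{thm-lin} and
\eqref{rem-tail} show that $\delta_n$ is of smaller order than both
probabilities involving $L_n$. The lower and upper limits of
$b_n^{-2}\log\pp(h_n|X_{n+1}|>rb_n)$ therefore lie between
$-(r+\varepsilon)^2/(2\sigma^2)$ and $-(r-\varepsilon)^2/(2\sigma^2)$. Letting
$\varepsilon\downarrow0$ finishes the proof.
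\end{proof}

\end{document}
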